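# Reliable Control of Stochastic Linear Systems Is NEXP-Complete and Can Require Exponentially Large Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear system with unconstrained real actions, whose transition matrix is chosen at each step by a fair coin. If the state can be driven to the origin with certainty by a given time, linear feedback does it. We show that nothing similar holds once a small probability of failure is allowed. With the dimension part of the input and the horizon in unary, it is NEXP-complete to distinguish systems that can reach the origin with probability 0.99 from systems that cannot reach the unit cube with probability above 0.01. We also give polynomial-size systems, and distributions on start states, where success is nearly certain but every network policy below a certain exponential size almost always fails, whatever its depth and real weights. Neither result needs a complexity assumption, and both have versions for a single transition matrix with additive noise. Both use numbers with exponentially many digits. With short numbers, and the origin as the target, we obtain a superpolynomial circuit lower bound assuming PSPACE ⊄ P/poly.

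## 1 Introduction

When does a parametric assumption on the dynamics of a Markov decision process (MDP) force good policies to be simple? Allender, Arora, Kearns, Moore and Russell [1] showed that factored dynamics do not. They read the verifier of an Arthur–Merlin game as an MDP, and concluded that even poor approximations to optimal behavior need large circuits unless PSPACE ⊆ P/poly. Liberatore [15] independently obtained a related result for exact optimality.

Those MDPs have a Turing machine built into their transitions, so one might hope that dynamics with no visible logic behave better. The natural test case is *linear* dynamics with unconstrained actions, the standard example of an assumption that does restrict policies. Even with random coefficients, linear feedback minimizes expected quadratic cost [8]. It also reaches the origin whenever this can be done with certainty.

Here we show that the restriction disappears when the goal is to succeed with high probability. Theorem 2 says that distinguishing an optimal success probability near 1 from one near 0 is NEXP-complete, for polynomial dimension and horizon. The same problem for Boolean factored MDPs lies in PSPACE. Since NEXP ≠ NP, our problem provably has no polynomial-time algorithm. In particular, the *mean* of the final squared norm can be minimized with polynomially many arithmetic operations, while its least possible *median* is NEXP-hard to approximate within any factor.

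The obstacle is also one of representation. Theorem 1 gives linear systems of size polynomial in $n$, with an explicit distribution on start states, in which no network with $2^{n-2}$ gates succeeds with probability above $3\cdot2^{-n}$. The network may have any depth and arbitrary real weights, and it is responsible only for the first action. Theorem 3 transfers both results to the textbook model $x_{t+1}=Ax_t+Ba_t+w_t$ with a cube as the target.

These are results about exact real arithmetic. The successful policies use numbers with exponentially many digits. So do the start states of Theorem 1, which lie on a curve. Theorem 4 shows that when all numbers are short and the origin must be hit exactly, linear dynamics still yield the conditional lower bound of [1].

The difficulty in the proofs is that a verifier who can only check linear equations cannot prevent superposition. An affine combination of two good strategies is again fairly good, so Merlin cannot even be forced to send a bit. We let him send superpositions, but make him encode each number by its powers. Our main tool is a linear test that such a superposition has few terms, all of them nearly integral, even when the numbers are exponentially long.

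Several ideas are borrowed. The halving protocol of Section 3 is Pietrzak's [17], moved to the real line. Encoding a string as an integer and repeatedly folding it in half comes from the polynomial commitments of Bünz, Fisch and Szepieniec [7]. Describing huge numbers by short alternating formulas goes back to Fischer and Rabin [12]. That a sparse signed measure is determined by its moments is the basis of Prony's method and of sparse interpolation [5].

The closest earlier hardness results concern a single decision: nearly satisfiable linear systems are NP-hard to solve even approximately [2, 13, 14]. Theorem 2 is a sequential counterpart. Known hardness results for hybrid control use switching that depends on the state [6], and the PSPACE-hardness of multistage stochastic programming in [10] uses probabilities that depend on the decisions. Interactive proofs with real messages and a general algebraic verifier are studied in [3]. On the representational side, the unconditional lower bounds of [9] and [19] apply to networks or circuits of small depth, and those of [11] rest on complexity assumptions. We know of no earlier NEXP lower bound for the control of linear systems.

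## 2 Linear Markov Decision Processes

A *linear MDP* consists of matrices $A_0,A_1,B$ and a horizon $H$, written in unary. Its state evolves by
$$x_{t+1}=A_{c_t}x_t+Ba_t,\qquad t=0,\dots,H-1 .$$
The action $a_t$ is any real vector, and $c_t\in\{0,1\}$ is a fair coin tossed after $a_t$ is chosen. We call the MDP *factored* if each coordinate of $x_{t+1}$ depends on the coin and at most two coordinates of $(x_t,a_t)$, with coefficients in $\{0,\pm1,2\}$.

A policy may use the whole history. Its *return* is $\Pr[\|x_H\|_\infty\le1]$ and its *exact return* is $\Pr[x_H=0]$. By backward induction, each is maximized by a deterministic function of time and state.

Exact return 1 is a matter of linear algebra. Let $Z_H=\{0\}$, and let $Z_t$ be the set of $x$ for which some $a$ puts both $A_0x+Ba$ and $A_1x+Ba$ in $Z_{t+1}$. The admissible pairs $(x,a)$ form a subspace. Hence $Z_t$ is a subspace, and on it $a$ can be chosen linearly in $x$.

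A *network* is an acyclic circuit on real inputs. Each gate computes an affine function with arbitrary real coefficients, a product of two values, or a threshold $\mathbf 1[z\ge0]$. A ReLU thus costs two gates.

## 3 Linear Arthur–Merlin Games

A *linear game* is a straight-line program on real registers, each written once. Some registers hold a start vector. There are four kinds of instruction:

1. *Move.* Merlin, who has seen everything so far, writes a real number in a new register.
2. *Sum.* Set $y\leftarrow x+x'$ or $y\leftarrow x-x'$.
3. *Coin.* Toss a fair coin $c\in\{0,1\}$ and set $y_i\leftarrow c\,x_i$ for each register $x_i$ in a given list.
4. *Check.* Require a given register to be zero.

Merlin wins if all checks hold. The *value* is his best winning probability. The *size* is the total number of registers and instructions. Note that Arthur does not remember a coin after using it.

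By repeated doubling, Arthur can apply any integer matrix written in binary. He can choose at random between two vectors by forming $x+c(x'-x)$, and hence uniformly among $R$ vectors. Throughout, $R$ is a power of two and $[R]=\{0,\dots,R-1\}$.

**Lemma 1.** *A linear game of size $T$ can be converted in polynomial time into a factored linear MDP of dimension $O(T^2)$ and horizon at most $T+1$. The optimal exact return equals the value. The optimal return equals the best probability of keeping all checked registers in $[-1,1]$.*

*Proof.* Divide the state into layers $0,\dots,H$. For $t<H$, layer $t$ has a coordinate for each register existing after $t$ instructions. Layer $H$ holds copies of the checked registers. The transition sets layer 0 to zero and computes every other layer from its predecessor. Each move has its own action coordinate. Initially, layer 0 holds the start vector and the other layers are zero.

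Layer $t$ at time $t$ then follows the game. So every policy yields a possibly randomized strategy whose checked registers are layer $H$ of $x_H$. Conversely, a strategy yields a policy that sets each action coordinate to zero except at its proper time. Under that policy, all other layers of $x_H$ vanish. ∎

A *test* for a claim about the current registers is a subprogram with fresh coins, whose own registers are not used afterwards. It has *error* $\sigma$ if Merlin passes with probability at most $\sigma$ whenever the claim is false. We use the following observation repeatedly. If every test in a game has error $\sigma$, then
$$\Pr[\text{Merlin wins and some claim is false}]\le\sigma. \tag{1}$$
To see this, condition on the history up to the first false claim.

We next give Arthur very large coefficients. Let $P_j=2^{2^j}$. The *halving test* for the claim $y=P_jx$ works as follows. For $i=j,\dots,1$, Merlin sends a number $\mu$, and Arthur draws $r\in[R]$ and replaces $(x,y)$ by $(x+r\mu,\ \mu+ry)$. At the end Arthur checks the register $y-2x$.

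**Lemma 2.** *If $y=P_jx$, Merlin can always pass. If $|y-P_jx|\ge\theta P_j$ with $\theta>0$, then except with probability $j/R$ the checked register has absolute value at least $2\theta/(4R)^j$.*

*Proof.* If $y=P_ix$, the choice $\mu=P_{i-1}x$ gives a new pair with $y=P_{i-1}x$. This proves the first assertion.

Now suppose that $|y-P_ix|\ge\theta P_i$. Put $e=\mu-P_{i-1}x$ and $e'=y-P_{i-1}\mu$. Since $y-P_ix=P_{i-1}e+e'$, we have $\max(|e|,|e'|)\ge\theta P_{i-1}/2$.

The error of the new pair is $e+re'$. If it were smaller in absolute value than $\eta=\theta P_{i-1}/(4R)$ for two values of $r$, solving the two equations would give $|e|,|e'|<2R\eta$, a contradiction. So, except with probability $1/R$, the hypothesis passes to level $i-1$ with $\theta/(4R)$ in place of $\theta$. ∎

Taking $R\ge2j$ and repeating $E$ times gives error $2^{-E}$. We may therefore allow a fifth instruction:

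5. *Scale.* Set $y\leftarrow2^ex$, where the integer $e$ is written in binary.

To eliminate it, factor $2^{|e|}$ into numbers $P_j$, let Merlin supply the successive products or quotients, and test each one. The size grows polynomially and the value does not decrease. By (1), the value increases by at most $2^{-E}$.

The next lemma relates exact checks to approximate ones.

**Lemma 3.** *For each game of size $T$ using instructions 1–4, there is an integer $U=2^{2^{O(T)}}$ with the following property. Fix an integer start vector $s$ and a set $\Omega$ of coin sequences. Let $\theta$ be the minimum, over deterministic strategies, of the largest absolute value of a checked register on $\Omega$. Then $\theta=0$ or $\theta>1/U$. This remains true if the first move is confined to a closed half-line with a half-integer endpoint. Without that restriction, if $\theta=0$ then some strategy wins on $\Omega$ with all registers bounded by $U\|s\|_\infty$.*

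*Proof.* Introduce a variable for each move after each coin history. Then $\theta$ is the optimum of a linear program with $2^{O(T)}$ variables and constraints. Its matrix has integer entries of size $2^{O(T)}$, and its right-hand side is half-integral. All subdeterminants are at most $2^{2^{O(T)}}$, so the assertions follow from Cramer's rule. ∎

By homogeneity, if $|\lambda|\ge U$, then the optimal return from $\lambda s$ equals the value from $s$.

## 4 A Linear Test for Sparsity

Fix $k\ge1$ and let $K=2k(k+2)$. A *moment vector* $\nu$ is a linear functional on the polynomials in $z$ of degree at most $K$. It is stored in the registers $\nu(1),\nu(z),\dots,\nu(z^K)$. Write $\langle X\rangle=(1,X,\dots,X^K)$ for evaluation at $X$.

We say that $\nu$ is *$k$-sparse over $G$* if it is a linear combination of at most $k$ vectors $\langle X\rangle$ with $X\in G$. The points with nonzero coefficients are its *atoms*. Coefficients may be negative. Since Vandermonde matrices are nonsingular, we have:

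> (V) A linear identity among the vectors $\langle X\rangle$ that involves at most $K+1$ points holds coefficient by coefficient.

**Lemma 4.** *Let $\nu_0,\dots,\nu_K$ be moment vectors, and let $\rho$ be uniform in $[R]^{K+1}$. Suppose that $\nu_\rho=\sum_j\rho_j\nu_j$ is $k$-sparse over $G$ with probability greater than $(k+1)/R$. Then all the $\nu_j$ are combinations of evaluations at one common set of at most $k$ points of $G$.*

*Proof.* Call $\rho$ good if $\nu_\rho$ is $k$-sparse over $G$. For each $j$, some line parallel to the $j$th axis contains two good points. Subtracting shows that $\nu_j$ is $2k$-sparse over $G$.

Suppose that the $\nu_j$ have more than $k$ atoms in total. Choose $k+1$ of these atoms, and a set $I$ of at most $k+1$ indices whose vectors contain them. Fix the coordinates of $\rho$ outside $I$ so that $\rho$ is still good with probability greater than $(k+1)/R$. Let $\rho^*$ be one such good point. For every other one,
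$$\nu_\rho=\nu_{\rho^*}+\sum_{j\in I}(\rho_j-\rho_j^*)\nu_j .$$
This identity involves at most $2k+2k(k+1)=K$ points, so (V) applies.

On the right, the coefficient of each chosen atom is a nonconstant affine function of $\rho$. For good $\rho$, one of these $k+1$ functions must vanish. That has probability at most $(k+1)/R$, a contradiction. ∎

Now let $\Lambda$ be a linear functional on the polynomials in $u,v$ of total degree at most $2K$. Call $\Lambda$ *$k$-sparse over $G$* if, on polynomials of degree at most $K$, it agrees with a combination of at most $k$ evaluations at points of $G\times G$.

To *fold* $\Lambda$, Arthur draws $r\in[R]$ and $\rho\in[R]^{K+1}$ and forms the moment vector
$$\nu(p)=\Lambda\Big(p(u+rv)\sum_{j=0}^K\rho_jv^j\Big).$$
He can do this without remembering coins. He first selects among the $R$ possible lists of vectors $\nu_{r,j}(p)=\Lambda(v^jp(u+rv))$. He then multiplies each vector by its own $\rho_j$ and adds the results.

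The random weight matters. Without it, a functional built from two noncommuting symmetric $k\times k$ matrices can have every projection $k$-sparse over $\mathbb R$ without being sparse itself.

**Lemma 5.** *Let $G=\{z\in\Delta^{-1}\mathbb Z:|z|\le\beta\}$. If the fold of $\Lambda$ is $k$-sparse over $G$ with probability greater than $5k^4/R$, then $\Lambda$ is $k$-sparse over $\{z\in(R!\,\Delta)^{-1}\mathbb Z:|z|\le2R\beta\}$.*

*Proof.* Call $r$ good if, given $r$, the probability exceeds $(k+1)/R$. More than $3k^4$ values of $r$ are good. For each of them, Lemma 4 gives a set $Y_r\subseteq G$ of at most $k$ points that supports every $\nu_{r,j}$.

Let $f_r(z)=\prod_{y\in Y_r}(z-y)$. Expanding in the coordinates $u+rv$ and $v$ shows that $\Lambda$ vanishes on every multiple of $f_r(u+rv)$ of degree at most $K$.

Take two good values $r\ne r'$, and use the coordinates $z=u+rv$ and $z'=u+r'v$. Let $F$ have degree at most $K$ and vanish on the grid $Y_r\times Y_{r'}$. Divide $F$ by $f_r(z)$ and then by $f_{r'}(z')$. Neither division raises the total degree. The remainder vanishes on the grid and has degree less than $|Y_r|$ in $z$ and less than $|Y_{r'}|$ in $z'$, so it is zero. Hence $\Lambda(F)=0$. It follows that, in degree at most $K$, the functional $\Lambda$ is a combination of evaluations at the at most $k^2$ grid points.

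Two distinct grid points have the same value of $u+r''v$ for at most one $r''$. So some good $r''$ separates all of them. The vector $\nu_{r'',0}$ is $k$-sparse, and it is also the image of our combination under this projection. Since $k^2+k\le K$, (V) shows that at most $k$ grid points have nonzero coefficients.

Finally, at a grid point we have $v=(z-z')/(r-r')$ and $u=(rz'-r'z)/(r-r')$ with $z,z'\in G$. This gives the stated denominators and bounds. ∎

Repeated folding gives our test. Let $R=2^\ell$ and $k=2^{\kappa+1}$. The procedure Sparse$(\Lambda,m)$ first folds $\Lambda$ to obtain $\nu$, and then continues in one of two ways.

- If $m>\ell+1$, put $m'=\lceil(m+\ell)/2\rceil$. Merlin sends a new functional $\Lambda'$. Arthur checks that $\nu(p)=\Lambda'(p(u+2^{m'}v))$ for $p=1,z,\dots,z^K$, and runs Sparse$(\Lambda',m')$.
- If $m\le\ell+1$, Merlin sends a number $\alpha_X$ for each integer $0\le X<R2^m$. There are at most $2R^2$ of these. Arthur checks that $\nu=\sum_X\alpha_X\langle X\rangle$. He then multiplies each $\alpha_X$ by $\kappa$ fresh coins and checks that the result is zero.

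Each call halves $m-\ell$, rounding up, so there are at most $J=\lceil\log_2m\rceil+1$ folds. Let $R$ be the least power of two with $R\ge20k^4J$, and put $C=(8R^2)^J$ and $\Delta=(R!)^J$.

**Lemma 6.** *If $\Lambda$ is a real multiple of evaluation at a pair of integers in $[0,2^m)$, Merlin can pass* Sparse$(\Lambda,m)$ *with probability at least $1-2^{-\kappa}$. If $\Lambda$ is not $k$-sparse over $\{z\in\Delta^{-1}\mathbb Z:|z|\le C2^m\}$, he passes with probability at most $1/2$.*

*Proof.* In the first case the fold is a multiple of $\langle u+rv\rangle$, and $0\le u+rv<2^{m+\ell}$. Merlin splits this integer into two $m'$-bit halves and continues. At the end at most one $\alpha_X$ is nonzero, and it survives its coins with probability $2^{-\kappa}$.

For the second case, let $G(m,j)=\{z\in(R!)^{-j}\mathbb Z:|z|\le(8R^2)^j2^m\}$. We show by induction that if $j$ folds remain and $\Lambda$ is not $k$-sparse over $G(m,j)$, then Merlin passes with probability at most $5k^4j/R+1/4$.

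By Lemma 5, except with probability $5k^4/R$, the fold $\nu$ is not $k$-sparse over
$$G'=\{z\in(R!)^{-(j-1)}\mathbb Z:\ |z|\le4R\,(8R^2)^{j-1}2^m\}.$$
Suppose this is so. If $j=1$, more than $k$ of the $\alpha_X$ must be nonzero, and Merlin passes with probability at most $(1-2^{-\kappa})^k<1/4$.

If $j>1$, note that $2m'\le m+\ell+1$. Hence $u+2^{m'}v\in G'$ whenever $u,v\in G(m',j-1)$. No $\Lambda'$ consistent with $\nu$ can then be $k$-sparse over $G(m',j-1)$, and the induction hypothesis applies. ∎

The test certifies integrality and size only up to the factors $\Delta$ and $C$. We absorb both by spacing digits far apart. Fix a length $N$ and an accuracy parameter $E$, and let $\kappa$ be least with $2^\kappa\ge E^2$. For a power of two $q$, a *word* is an integer $X=\sum_{i<N}b_iq^i$ with digits $b_i\in\{0,1\}$.

Define $m$ by $2^m=2q^{N-1}$, and choose $q\ge\max(8C,2\Delta)$. Since $\log C$ and $\log\Delta$ are polynomial in $E$, $\log N$ and $\log\log q$, this can be done with $\log q$ polynomial in $E$ and $\log N$. Put
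$$D_{i,b}=q^i\Big(b+\big[-\tfrac14,\tfrac14\big]+\tfrac q\Delta\,\mathbb Z\Big).$$
The sets $D_{i,0}$ and $D_{i,1}=D_{i,0}+q^i$ are disjoint. Each is invariant under translation by $\pm q^j$ for $j>i$. Every word lies in $D_{i,b_i}$.

In the test Digit$(\nu,i,b)$, Merlin sends a functional $\Lambda$. Arthur checks that
$$\nu(z^e)=q^{ie}\,\Lambda\big((b+q^{-N}u+qv)^e\big),\qquad e=0,\dots,K, \tag{2}$$
and then runs Sparse$(\Lambda,m)$ $E$ times. With scale instructions, this has size polynomial in $E$ and $\log N$.

**Lemma 7.** *If $\nu$ is a real multiple of $\langle X\rangle$ for a word with $b_i=b$, Merlin can pass* Digit$(\nu,i,b)$ *with probability at least $1-1/E$. As a test of the claim that $\nu$ is $k$-sparse over $D_{i,b}$, it has error $2^{-E}$.*

*Proof.* For the first assertion, take $u=q^{N-i}\sum_{j<i}b_jq^j$ and $v=\sum_{j>i}b_jq^{j-i-1}$. These are integers below $2^m$, and $X=q^i(b+q^{-N}u+qv)$. By Lemma 6, Merlin fails with probability at most $E2^{-\kappa}\le1/E$.

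For the second, suppose that $\Lambda$ is $k$-sparse over the set in Lemma 6. Each of its atoms has $|q^{-N}u|\le2C/q\le1/4$ and $qv\in(q/\Delta)\mathbb Z$, so (2) makes the claim true. If the claim is false and (2) holds, Merlin therefore passes each of the $E$ runs with conditional probability at most $1/2$. ∎

To *split $\nu$ on digit $i$*, Merlin sends $\nu_0$ and $\nu_1$. Arthur checks that $\nu=\nu_0+\nu_1$ and runs Digit$(\nu_b,i,b)$ for $b=0,1$. If $\nu$ is $k$-sparse, the check holds and both claims are true, then by (V) the vector $\nu_b$ is exactly the part of $\nu$ supported on $D_{i,b}$.

## 5 Linear MDPs Requiring Large Policies

We begin with a game in which Merlin must announce the lowest digits of a long word. Fix a polynomial $g\ge1$, and let $N=2^n$ and $E=2n\,g(n)$. The start vector is $\nu=\langle X\rangle$ for a word $X$.

Merlin first sends a number $a$. For each $i<n$, the vector $\nu$ is then split on digit $i$ into $\nu_{i,0}+\nu_{i,1}$. Finally, Arthur checks that $a=\sum_{i<n}2^i\nu_{i,1}(1)$.

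Eliminate the scale instructions, let $M_n$ be the MDP given by Lemma 1, and let $U$ be as in Lemma 3. The start state of $M_n$ is $U\langle X\rangle$, padded with zeros, for a uniformly random word $X$.

**Theorem 1.** *The factored linear MDPs $M_n$ can be constructed in time polynomial in $n$. From each start state, some policy has exact return at least $1-1/g(n)$. For all large $n$, every policy whose first action is computed from the state by a network with at most $2^{n-2}$ gates has return at most $3\cdot2^{-n}$, averaged over the start state.*

*Proof.* Let $a(X)=\sum_{i<n}2^ib_i$. By sending $a(X)$ and splitting correctly, Merlin wins with probability at least $1-2n/E$.

If he wins and all his claims are true, then $\nu_{i,1}(1)=b_i$, and so $a=a(X)$. By (1), applied to the digit tests and to the halving tests, any other first move wins with probability at most $2\cdot2^{-E}\le2^{-n}$. Lemma 3 now shows that from $U\langle X\rangle$, a first action $a$ gives return at most $2^{-n}$ unless
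$$|a/U-a(X)|<1/2. \tag{3}$$

Take a network with $S$ gates, and regard its output $a$ as a function of the real variable $X$. Freeze its thresholds in any of the at most $2^S$ possible ways. Every gate then computes a polynomial of degree at most $K2^S$. Cut the line at the roots of all the resulting nonzero threshold inputs and nonzero output derivatives. Between cuts every threshold is constant, by induction along the circuit. So the line is divided into at most $K2^{3S+2}$ intervals and points, on each of which $a$ is monotone.

List the $2^N$ words in increasing order, starting from position 0. Then $a(X)$ is the position of $X$ modulo $2^n$. Consider a piece containing $L$ words. Along those that satisfy (3), the value $a(X)$ is monotone, so it changes at most $2^n-1$ times. When it does not change, the position advances by at least $2^n$. Thus at most $2^n+L2^{-n}$ words in the piece satisfy (3).

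Summing over the pieces, (3) holds for a fraction at most $2^{-n}+K2^{3S+2+n-N}$ of all words. For $S\le N/4$ and large $n$, this is at most $2\cdot2^{-n}$. ∎

The same argument applies to value functions. In the game consisting of Digit$(\nu,0,0)$ alone, the optimal return alternates between nearly 1 and nearly 0 along the list of words. A network with $2^{n-2}$ gates therefore errs by at least $1/3$ on nearly half of them.

To encode computations, we must give Arthur a memory. A *game with wires* has Boolean variables $h_1,h_2,\dots$, numbered in order of creation. Each wire is either a fresh coin or the NAND of two earlier wires. The game may use instructions 1–5, and also the instruction $y\leftarrow h_ix$.

**Lemma 8.** *A game with wires can be converted, in time polynomial in its description length and $E$, into one using only instructions 1–5. The value decreases by at most $1/E$ and increases by at most $2^{-E}$.*

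*Proof.* Use words with one digit for each wire, plus a digit $h_0=0$. Let $h=\sum_ih_iq^i$, summed over the wires created so far. Each register $x$ is represented by a moment vector $\hat x$, which is meant to equal $x\langle h\rangle$. A start register becomes $x\langle0\rangle$. Let $\tau_j$ be the linear map that sends each $\langle X\rangle$ to $\langle X+q^j\rangle$. Instructions are simulated as follows.

- For a move, Merlin sends a whole moment vector. Instructions 2–5 are applied to every coordinate.
- For $y\leftarrow h_ix$, split $\hat x$ on digit $i$, and let $\hat y$ be the part with digit 1.
- For a coin wire $h_j$, toss one coin. If it is 1, apply $\tau_j$ to every $\hat x$.
- For $h_j=\mathrm{NAND}(h_i,h_{i'})$, split each $\hat x$ on digit $i$ as $\nu_0+\nu_1$. Split $\nu_1$ on digit $i'$ as $\nu_{10}+\nu_{11}$. Replace $\hat x$ by $\tau_j\nu_0+\tau_j\nu_{10}+\nu_{11}$.

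After each instruction, run Digit$(\hat x,0,0)$ on every representative.

A game of size $T$ needs $O(T^2)$ digit tests. Give each of them an accuracy parameter equal to $E$ times their number. If Merlin follows an optimal strategy for the original game and maintains $\hat x=x\langle h\rangle$, he loses at most $1/E$ through these tests.

Conversely, consider any strategy. As long as its claims are true and its checks hold, every $\hat x$ is $k$-sparse. We can then decode $x$ as the coefficient of $\langle h\rangle$ in $\hat x$. This is well defined by (V), and it depends only on the past. We verify that the decoded values follow the original game.

For instructions 2–5 this follows from (V). A split on digit $i$ puts the atom $h$ into part $h_i$, so $y\leftarrow h_ix$ is correct. A coin wire translates $h$ and all atoms by the same amount. For a NAND wire, $j$ exceeds $i$ and $i'$, so the points $h$ and $h\pm q^j$ all lie in $D_{i,h_i}\cap D_{i',h_{i'}}$. Only the part matching $(h_i,h_{i'})$ can have atoms at these points. That part carries the coefficient of the old $h$ to the new one.

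Decoding thus yields a randomized strategy for the original game. It wins whenever the given strategy wins with true claims, and (1) completes the proof. ∎

We use the theorem of Babai, Fortnow and Lund [4]: every language in NEXP has exponentially long proofs that a nonadaptive polynomial-time probabilistic verifier checks with completeness 1 and soundness error $1/2$. Convert the verifier's decision on each random string into clauses, with separate auxiliary variables for each string.

This gives a polynomial $\gamma$ and, for each input of length $n$, a 3-CNF formula with $2^{\mathrm{poly}(n)}$ variables and clauses. The formula is satisfiable if the input is in the language. Otherwise, every assignment violates a fraction $1/\gamma(n)$ of the clauses. Each clause is computable from its index in polynomial time, and by padding we may take the number of clauses to be a power of two.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$, it is NEXP-complete to distinguish the following cases for a factored linear MDP started at $(1,0,\dots,0)$:*

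*(a) some policy has exact return at least $1-\varepsilon$;*

*(b) every policy has return at most $\varepsilon$.*

*On inputs of length $n$, the reduction can achieve $1-1/g(n)$ in (a) and $2^{-n}$ in (b), for any polynomial $g\ge1$.*

*Proof.* For membership, guess the set of successful coin sequences and solve the resulting exponential-size linear system.

For hardness, let $N$ be the number of variables in the formula. Put $L=(n+1)\gamma(n)$ and $E=4Lg(n)$. The start register is $x=1$. Merlin sends a moment vector $\nu$, and Arthur checks that $\nu(1)=x$. The following step is then repeated $L$ times.

> Using wires, Arthur draws a random clause, asserting that $b_{i_s}=\beta_s$ for some $s\in\{1,2,3\}$. Merlin sends $\nu_1,\nu_2,\nu_3$. Arthur checks that $\nu=\nu_1+\nu_2+\nu_3$ and runs Digit$(\nu_s,i_s,\beta_s)$ for each $s$.

The clause enters the digit test only through (2). Arthur selects between the two values of $b$ with a wire. He multiplies by $q^{ie}$ with one conditional scaling for each bit of $i$. So this is a game with wires of polynomial size.

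If the formula is satisfiable, Merlin sends $\langle X\rangle$ for a word $X$ that encodes a satisfying assignment. In each round he assigns all of $\nu$ to a true literal. He wins with probability at least $1-3L/E$.

Suppose the formula is unsatisfiable. To win with true claims, Merlin must choose $\nu$ nonzero and $3k$-sparse. Its atoms are then determined by (V), since $6k\le K$. Fix one atom $X^*$, and define an assignment by setting $b_i=1$ exactly when $X^*\in D_{i,1}$. This assignment is fixed before any clause is drawn.

In a round that he passes with true claims, (V) shows that $X^*$ is an atom of some $\nu_s$. Hence $X^*\in D_{i_s,\beta_s}$, and the assignment satisfies the clause. The value is therefore at most $(1-1/\gamma(n))^L+2^{-E}$.

Remove the wires by Lemma 8, and then remove the scale instructions. The resulting game $\Gamma$ has value at least $1-1/g(n)$ in the first case. In the second, its value is at most $e^{-n-1}+3\cdot2^{-E}\le2^{-n}$.

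It remains to bound the return, as opposed to the exact return. Take $U$ from Lemma 3 for $\Gamma$. Choose a polynomially bounded $j$ with $P_j\ge U$, and choose $R\ge2j$. We prefix $\Gamma$ with three steps. Arthur doubles his start value 1 until it reaches $z=2(4R)^j$. Merlin sends a number $y$. The halving test for $y=P_jz$ is run $n$ times. The game $\Gamma$ is then played with $y$ as its start register.

By homogeneity, the honest strategy does as well as before. If $|y|\ge U$, the return is at most the value of $\Gamma$, by Lemma 3. If $|y|<U$, then $|y-P_jz|\ge(4R)^jP_j$. By Lemma 2, some checked register then has absolute value at least 2, except with probability $2^{-n}$. Lemma 1 finishes the proof. ∎

In case (a) the least possible median of $\|x_H\|_2^2$ is zero, and in case (b) it exceeds 1. This gives the statement about medians in the introduction.

We can also move the randomness out of the matrices. An *additive* system has dynamics $x_{t+1}=Ax_t+Ba_t+c_tw$, with rational $A$, $B$ and $w$.

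**Theorem 3.** *Theorems 1 and 2 hold for additive systems in place of factored linear MDPs, with "return" in place of "exact return" and with the start states of Theorem 1 rescaled.*

*Proof.* We first arrange that, on the coin sequences where he wins, the honest Merlin keeps all registers below some $M=2^{\mathrm{poly}(n)}$. For Theorem 1, start from $\langle X\rangle/(Uq^{NK})$ and use the last assertion of Lemma 3. For Theorem 2, change the prefix so that Merlin sends $y$ and the halving test checks $1=P_jy$. The honest registers of the prefix are then at most $2^{\mathrm{poly}(n)}$, and by Lemma 3 those of $\Gamma$ can be kept at most 1.

Now modify each coin instruction. The additive noise writes the coin $c$ into a register. Merlin then supplies each $y_i$, subject to
$$|y_i|\le Mc,\qquad|y_i-x_i|\le M(1-c).$$
These inequalities hold exactly when $y_i=cx_i$ and $|x_i|\le M$. Write each check as two inequalities as well, and keep the constant 1 in a start register.

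Every constraint now has the form $f\ge0$ with $f$ linear, and $f\le2M$ in winning honest play. Let the last layer in Lemma 1 hold the numbers $f/M-1$. If this layer ends in the unit cube, Merlin has won the original game exactly. Conversely, every win of the honest Merlin puts it in the cube.

The noise also enters layers at times when they are not in use. These contributions are at most $2^{\mathrm{poly}(n)}$ and do not affect layer $H$ at time $H$. Rescaling the coordinates of layers $1,\dots,H-1$ keeps them inside the cube.

The bounds on returns now follow from those for the exact games. The counting argument of Theorem 1 is unchanged, apart from the scale of $a$. Membership in NEXP follows as before, with a linear program in place of the linear system. ∎

Finally, we show what remains when all numbers are short. We use the theorem of [16, 18]: every language in PSPACE has an Arthur–Merlin game with polynomially many rounds, completeness 1 and soundness error $2^{-n}$.

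**Theorem 4.** *Suppose that PSPACE ⊄ P/poly. Then there are polynomial-size factored linear MDPs, each with a set of start states of polynomial bit length, with the following properties. From every start state, a policy whose actions have polynomial bit length achieves exact return at least $1-1/n$. For all polynomials $s$ and $g$, there are infinitely many $n$ for which no policy computed by a Boolean circuit of size $s(n)$ achieves exact return $1/g(n)$ from every start state.*

*Proof.* Take a language in PSPACE but not in P/poly, and write its Arthur–Merlin game as a circuit. The wires are input bits, coins, NAND gates and bits chosen by Merlin. Apply the construction of Lemma 8, with $E=n$, to a single moment vector $\hat x$. Its initial value is $\langle h\rangle$, where the word $h$ holds the input.

For a wire $h_j$ belonging to Merlin, he sends $\nu_0$ and $\nu_1$. Arthur checks that $\hat x=\nu_0+\nu_1$, runs Digit$(\cdot,j,0)$ on both parts, and replaces $\hat x$ by $\nu_0+\tau_j\nu_1$. At the end he runs Digit$(\hat x,o,1)$, where $h_o$ is the output wire. Eliminate the scale instructions and apply Lemma 1.

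The start states are those that encode inputs in the language. From these, the honest strategy succeeds with probability at least $1-1/n$. Words now have polynomial length, so all its numbers are rationals of polynomial bit length.

Given any strategy, follow the atom $h$ for as long as the claims are true and the checks hold. At a wire belonging to Merlin, $h$ is an atom of some $\nu_b$. Since $\nu_0$ and $\tau_j\nu_1$ have disjoint supports, $h+bq^j$ is an atom of the new $\hat x$. Answering $b$ defines a prover for the original game, and the last test forces that prover to be accepted. For inputs outside the language, the exact return is therefore $O(2^{-n})$.

Suppose that for all large $n$ a circuit of size $s(n)$ achieved exact return $1/g(n)$ from every start state. Simulating it $O(g(n))$ times would decide the language with bounded error. Probabilistic circuits can be derandomized, so the language would be in P/poly, a contradiction. This last step is the argument of [1]. ∎
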